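# On projection pursuit regression within a convex region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hall's (1989) kernel estimator of the first projective approximation to a regression function within a bounded convex region, assuming $r\ge2$ derivatives and a unique, regular best orientation. Limit distributions are obtained without the extra derivative previously thought necessary. Error about the mean of the orientation estimate is governed by the areas of sections of the region near two supporting hyperplanes. Contrary to Hall's theorem, it can be as large as the bias when the region has a flat face. With an even Lipschitz kernel of order greater than $r$, and no undersmoothing, the estimate converges at a rate given explicitly by those areas. If errors are normal, and the approximation is inexact wherever the hyperplanes touch the region, this rate is locally minimax. For a disc it is $(n^{-1}\log n)^{1/2}$, and the constant is then optimal as well.

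## 1. Introduction

A regression function of $p$ variables with $r$ derivatives can in general be estimated no faster than $n^{-r/(2r+p)}$ (Stone [15]). Projection pursuit changes the question, and asks for the best approximation by a function of one linear combination of the variables. The hope is that this approximation can be estimated at the one-dimensional rate $n^{-r/(2r+1)}$, even when it is far from exact. Because kernel estimates are unreliable where data are scarce, goodness of fit is measured only within a region $\mathscr A$.

Hall [7] gave a theory for this procedure when $\mathscr A$ is convex with a twice continuously differentiable boundary, and the window $h$ is of size $n^{-1/(2r+1)}$. His main results, Theorems 4.2 and 4.4, assume $r+1$ derivatives and confine the search to a shrinking cone about the true orientation. They assert that the orientation estimate has bias of order $h^r$ and negligible error about the mean, and that the curve estimate has the usual univariate variance. He also states that undersmoothing gives an orientation error of order $n^{-1/2}$.

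Our aim is to find the exact behaviour of this estimator and to compare it with the best possible. We assume $r\ge2$ derivatives, a design density bounded away from zero near $\mathscr A$, and a unique regular best orientation $\theta_0$. The region may be any bounded open convex set, and the search is global. Let $w(t)$ be the total area of the two sections of $\mathscr A$ at depth $t$ below the supporting hyperplanes perpendicular to $\theta_0$, and put
$$V(h)=\int_h^{\ell}\{w(t)/t\}^2\,dt,$$
where $2\ell$ is the distance between the hyperplanes. We prove the following.

(a) *The extra derivative is unnecessary.* With only $r$ derivatives, the orientation and curve estimates converge at the one-dimensional rate or faster, and we give their bias and limit distribution (Theorems 4.1–4.3).

(b) *Error about the mean depends on the shape of $\mathscr A$.* Suppose the kernel is Lipschitz and the approximation is inexact at all points where the hyperplanes touch the region. Then this error has exact order $\{V(h)/n\}^{1/2}$. At a flat face the order is $h^r$, so Theorems 4.2 and 4.4 of [7] are not correct as stated. We give a necessary and sufficient condition for the error to be $o_p(h^r)$ (Theorem 4.2).

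(c) *One stage suffices for optimality.* With an even Lipschitz kernel of order greater than $r$, and the same window, the total orientation error is $O_p[\{V(h)/n\}^{1/2}]$. For normal errors, under the inexactness condition in (b), no estimator improves on this rate locally uniformly (Theorem 4.4). If also $V$ is slowly varying, the estimator attains the exact local asymptotic minimax bound (Theorem 4.5).

In particular, when $\mathscr A$ is a disc and errors are normal, no estimator has error $O_p(n^{-1/2})$ for all infinitely differentiable regression functions with a unique regular orientation (Corollary 4.6). To our knowledge, the dependence of the optimal rate on the region has not been described before.

Section 2 sets out the model. Section 3 develops the calculus of sections and applies it to bias. The main results are stated in Section 4 and proved in Section 5. Like [7], we treat the first projective approximation and a nonrandom window. We also keep the target of [7], in which the loss is restricted to $\mathscr A$ but the conditional expectation is not. Our lower bounds concern that target, and say nothing about untrimmed or smoothly weighted versions of it.

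Projection pursuit regression is due to Friedman and Stuetzle [3]; see Huber [10] for a review, and Chen [2] for rates when the model is exact. When the regression function is exactly a function of one index, Ichimura [11] and Härdle, Hall and Ichimura [9] obtain the rate $n^{-1/2}$, the latter with a single window. There the approximation has no residual, and our boundary effect is absent. For inexact approximations the closest work is that of Ichimura and Lee [12], who treat misspecified semiparametric least squares in the regular, root-$n$ case, and Wang and Yang [18], who obtain root-$n$ normality of a spline estimator for an untrimmed criterion under four derivatives.

Several of our tools are borrowed. Correcting an influence function for a first-stage estimate is standard; see Newey [13] and [12]. Using a kernel of higher order in place of undersmoothing follows Bickel and Ritov [1], Newey, Hsieh and Robins [14] and Giné and Nickl [5]. The logarithm for the disc comes from an inverse square root singularity, as it does in Wicksell's problem (Groeneboom and Jongbloed [6]; Gili, Jongbloed and van der Vaart [4]).

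We write $\Omega$ for the unit sphere of $\mathbb R^p$, where $p\ge2$, and $\mathscr A^\epsilon$ for the set of points within distance $\epsilon$ of $\mathscr A$. The space $C^j$ consists of functions with bounded continuous derivatives up to order $j$, and $\|\cdot\|_{C^j}$ is the largest supremum norm of these derivatives. For a function $J$ on the line, $J_h(u)=h^{-1}J(u/h)$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Projective approximation within a convex region

Fix an integer $r\ge2$ and a nonempty, bounded, open, convex set $\mathscr A\subset\mathbb R^p$. We observe independent copies $(X_k,Y_k)$, $1\le k\le n$, of $(X,Y)$, where $X$ has density $f$ and
$$Y=G(X)+\varepsilon .$$
The error $\varepsilon$ is independent of $X$. Its law is fixed, with mean zero, variance $\sigma^2>0$ and all moments finite. For $\theta\in\Omega$ define
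$$g_\theta(u)=E\{G(X)\mid\theta\cdot X=u\},\qquad S(\theta)=\int_{\mathscr A}\{G(x)-g_\theta(\theta\cdot x)\}^2f(x)\,dx .$$
Let $\mathscr P(L)$ be the class of pairs $(f,G)$ such that
$$\|f\|_{C^r},\ \|G\|_{C^r}\le L,\qquad f(x)=0\ \text{ for }\|x\|\ge L,\qquad f\ge 1/L\ \text{ on }\mathscr A^{1/L},\tag{2.1}$$
and such that, for some $\theta_0\in\Omega$,
$$S(\theta)-S(\theta_0)\ge L^{-1}\|\theta-\theta_0\|^2\quad\text{whenever }\theta\cdot\theta_0\ge0.\tag{2.2}$$
Put $\mathscr P=\bigcup_L\mathscr P(L)$. Given (2.1), condition (2.2) holds for some $L$ exactly when the minimizer of $S$ is unique up to sign and has a positive definite Hessian. The first projective approximation is $g_{\theta_0}(\theta_0\cdot x)$.

The kernel $K$ vanishes outside $[-1,1]$, is Hölder continuous with exponent $s\in(0,1]$, and satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le r-1$. Put
$$k_r=\frac{(-1)^r}{r!}\int u^rK(u)\,du .$$
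The window satisfies $(nh)^{1/2}h^r\to c_0\in(0,\infty)$. These are the kernel and window of [7]. For the optimality results we shall add:
$$K\text{ is even},\qquad k_r=0,\qquad s>2/(2r-1).\tag{2.3}$$
The last requirement holds for every Lipschitz kernel.

Let
$$\hat g_\theta(u)=\sum_jY_jK_h(u-\theta\cdot X_j)\Big/\sum_jK_h(u-\theta\cdot X_j),$$
and let $\hat g_{\theta\langle k\rangle}$ be the same ratio with observation $k$ omitted. The orientation estimate $\hat\theta$ is any measurable minimizer of
$$\hat S(\theta)=n^{-1}\sum_k\{Y_k-\hat g_{\theta\langle k\rangle}(\theta\cdot X_k)\}^2I(X_k\in\mathscr A)$$
over the hemisphere $\theta\cdot\theta_0\ge0$. For even $K$ this is the global minimizer, with a sign convention. For other $K$, the global minimizer is one of the two estimates belonging to $\theta_0$ and $-\theta_0$, and our results apply to each. If a denominator in $\hat S$ vanishes for some $\theta$, define $\hat\theta$ arbitrarily. We shall see that this event has probability smaller than every power of $n^{-1}$.

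It remains to describe the shape of the region. Let $[u_-,u_+]$ be the range of $\theta_0\cdot x$ on the closure $\bar{\mathscr A}$, and let $\ell=(u_+-u_-)/2$. For $t\le \ell$ we say that $u=u_\pm\mp t$ has *depth* $t$. For $0\le t\le\ell$, let $w_\pm(t)$ be the $(p-1)$-dimensional content of $\{x\in\bar{\mathscr A}:\theta_0\cdot x=u_\pm\mp t\}$. Put $w=w_++w_-$ and
$$V=V(h)=\int_h^\ell w(t)^2t^{-2}\,dt,\qquad U=U(h)=h\int_h^\ell w(t)t^{-2}\,dt,\qquad \rho_n=(V/n)^{1/2}.$$
These depend on $(f,G)$ only through $\theta_0$. The sections at depth zero are the *contact sets* $F_\pm$. For lower bounds we shall assume
$$G(x)\ne g_{\theta_0}(\theta_0\cdot x)\quad\text{for all }x\in F_+\cup F_-.\tag{2.4}$$
If $\mathscr A$ is strictly convex, this concerns just two points.

Unless a pair $(f,G)$ has been fixed, constants are uniform over $\mathscr P(L)$. We always take $h$ sufficiently small.

## 3. Calculus for sections and bias

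Write $x=u\theta_0+z$ with $z\perp\theta_0$. Near $\theta_0$ use the chart
$$\theta(\eta)=(1-\|\eta\|^2)^{1/2}\theta_0+\eta,\qquad \eta\perp\theta_0 .$$
A dot denotes the gradient in $\eta$ at zero, and $\partial$ a partial derivative in a chart of this kind about any point of $\Omega$. Let $H$ be the Hessian of $S$ in $\eta$ at zero. Matrices act on $\theta_0^\perp$.

The Radon transform $R_\theta\phi(u)$ is the integral of $\phi$ over $\{x:\theta\cdot x=u\}$. If $\phi\in C^r$ is supported in a fixed ball, a rotation of coordinates shows that $R_\theta\phi(u)$ is $C^r$ in $(\theta,u)$, with norm at most $C\|\phi\|_{C^r}$. Differentiating $\int\chi(\theta\cdot x)\phi(x)\,dx$ for smooth $\chi$ gives
$$\partial R_\theta\phi=-[R_\theta\{(v\cdot x)\phi\}]',\qquad v=\partial\theta\perp\theta.\tag{3.1}$$
For $x\in\bar{\mathscr A}$ define
$$A^h_\theta(x)=\{K_h*R_\theta(fG)\}(\theta\cdot x),\qquad B^h_\theta(x)=(K_h*R_\theta f)(\theta\cdot x),$$
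$$\gamma^h_\theta=A^h_\theta/B^h_\theta,\qquad q^h_\theta=(G-\gamma^h_\theta)f/B^h_\theta,\qquad S(\theta|h)=\int_{\mathscr A}(G-\gamma^h_\theta)^2f .$$
Omission of $h$, or $h=0$, means that there is no convolution. Omission of $\theta$ means $\theta=\theta_0$. Thus $\gamma_\theta(x)=g_\theta(\theta\cdot x)$. By (2.1), $B^h_\theta\ge c$, and $A^h,B^h,\gamma^h,q^h$ are bounded in $C^r$ as functions of $(\theta,x)$, uniformly in $h$.

For $\phi\in C^r(\mathbb R)$, Taylor's formula gives
$$E_h\phi:=K_h*\phi-\phi=h^r\tilde K_h*\phi^{(r)},\qquad |(E_h\phi)'|\le Ch^{r-1}\|\phi\|_{C^r},\tag{3.2}$$
where $\tilde K$ is bounded, vanishes outside $[-1,1]$ and has integral $k_r$. Hence $A^h,B^h,\gamma^h,q^h$ differ from their unsmoothed versions by $O(h^r)$, and their first derivatives in $(\theta,x)$ differ by $O(h^{r-1})$.

The region enters through the weighted section functions
$$W_\psi=R_{\theta_0}\{\psi I(\cdot\in\bar{\mathscr A})\}.$$

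**LEMMA 3.1.** (i) *For $0\le t\le\ell$ and $0<t'\le\ell$,*
$$w_\pm(t)\le C\max\{1,(t/t')^{p-1}\}\,w_\pm(t').\tag{3.3}$$
*Also $V\ge c$, $h+w(h)\le CU$ and $U\le(hV)^{1/2}\le C$. If $V$ is slowly varying at zero, then $U=o\{(hV)^{1/2}\}$. Moving $\theta_0$ by at most $h$ changes $U$ and $V$ by bounded factors.*

(ii) *Let $\psi\in C^1$. Then $W_\psi$ has bounded variation on the line. The measure $dW_\psi$ has atoms $\mp\int_{F_\pm}\psi$ at $u_\pm$, and a density on $(u_-,u_+)$ satisfying*
$$|W_\psi'(u_\pm\mp t)|\le C\|\psi\|_{C^1}w_\pm(t)/t .$$
*Its total variation over depths in $[0,t]$ is at most $C\|\psi\|_{C^1}w(t)$.*

(iii) *If $\psi\in C^2$, the variation of $W'_\psi$ over depths in $[t/2,t]$ is at most $C\|\psi\|_{C^2}w(t)/t$.*

**PROOF.** Join a point of $F_-$ to a point of $F_+$ by a segment, and let $x(u)$ be its point with $\theta_0\cdot x(u)=u$. For unit vectors $\omega\perp\theta_0$, put
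$$\lambda(u,\omega)=\max\{v\ge0:x(u)+v\omega\in\bar{\mathscr A}\}.$$
As a function of $u\in[u_-,u_+]$ this is nonnegative, concave and upper semicontinuous, hence continuous. Write $\lambda_t$ for its value at depth $t$ from a given end, and $\lambda'$ for its right derivative in $u$. Concavity gives
$$(t'/t)\lambda_t\le\lambda_{t'}\le2\lambda_t\quad(t'\le t\le\ell),\qquad |\lambda'|\le\lambda_t/t\ \text{ at depth }t.\tag{3.4}$$
In polar coordinates, with counting measure $d\omega$ when $p=2$,
$$W_\psi(u)=\int\!\!\int_0^{\lambda}\psi\{x(u)+v\omega\}v^{p-2}\,dv\,d\omega .$$

Taking $\psi=1$ proves (3.3). Since $\int_0^\ell w$ is the volume of $\mathscr A$, we get $w\ge c$ on $[\ell/2,\ell]$. The inequalities in (i) now follow from (3.3) and Cauchy–Schwarz. Splitting the integral for $U$ at $Mh$ gives
$$U\le[h\{V(h)-V(Mh)\}]^{1/2}+(hV/M)^{1/2},$$
which proves the assertion on slow variation. By (3.3), the two caps of depth $t$ have total volume of order $tw(t)$. If two directions differ by at most $h\le t$, a cap of depth $t$ for one lies in a cap of depth $Ct$ for the other. Their functions $w$ are therefore comparable for $h\le t\le c$, and both are of order one for larger $t$. This proves (i).

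Differentiation gives
$$W_\psi'(u)=\int\Big[\int_0^\lambda x'(u)\cdot\nabla\psi\{x(u)+v\omega\}v^{p-2}\,dv+\psi\{x(u)+\lambda\omega\}\lambda^{p-2}\lambda'\Big]d\omega ,$$
where $x'(u)$ is a bounded constant vector. The density bound follows from (3.4). Since $\lambda$ is unimodal, the integral of $\lambda^{p-2}|\lambda'|$ over depths in $[0,t]$ is at most $C\lambda_t^{p-1}$. This proves (ii).

On depths in $[t/2,t]$, consider the factors $\psi\{x(u)+\lambda\omega\}$, $\lambda^{p-2}$ and $\lambda'$. Their suprema and variations are at most $C\|\psi\|_{C^1}$, $C\lambda_t^{p-2}$ and $C\lambda_t/t$, respectively, because $\lambda'$ is monotone. The inner integral has variation at most $C\|\psi\|_{C^2}\lambda_t^{p-1}$. Integration over $\omega$ proves (iii). □

For a bounded function $J$ vanishing outside $[-2,2]$, put
$$T_J\psi(u)=\int J_h(u'-u)\,dW_\psi(u').$$
Let $e_h(u)=w(t\vee h)/(t\vee h)$ when $u$ has depth $t\in[-2h,\ell]$, and $e_h(u)=0$ otherwise. By (3.3),
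$$\int e_h^2\le CV,\qquad \sup e_h\le CU/h.\tag{3.5}$$

**LEMMA 3.2.** (i) $|T_J\psi|\le C\|J\|_\infty\|\psi\|_{C^1}e_h$.

(ii) *If $\int J=0$, then $\int|T_J\psi|\le C\|J\|_\infty\|\psi\|_{C^2}U$.*

(iii) *If $\int J=1$ and $\psi$ has no zero on $F_+\cup F_-$, then $\int(T_J\psi)^2\ge cV$ for small $h$. This holds uniformly in $\psi$, given an upper bound for $\|\psi\|_{C^1}$ and a positive lower bound for $|\psi|$ on $F_+\cup F_-$.*

**PROOF.** For (i), use the total variation bound of Lemma 3.1(ii) at depths up to $4h$, and the density bound at greater depths.

For (ii), split $dW_\psi$ at depth $h$. The shallow part has total variation $O\{w(h)\}=O(U)$. The deep part has a density whose variation on the line is $O(U/h)$, by summing Lemma 3.1(iii) over dyadic depths and adding the jumps at depth $h$. When $\int J=0$, convolution with $J_h$ maps a function of variation $v$ to one of $L^1$ norm at most $C\|J\|_\infty hv$. This proves (ii).

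For (iii), note that $T_J\psi=Q'$, where $Q(u)=\int J_h(u'-u)W_\psi(u')\,du'$ vanishes at depths below $-2h$. Choose $t_1\le\ell/2$ so that $|\psi|\ge c$ on both caps of depth $t_1$. On each cap $\psi$ has one sign, so $|W_\psi|\ge cw_\pm(t)$ there. At depths $t\in[Mh,t_1]$, Lemma 3.1(ii) gives $|Q-W_\psi|\le Cw_\pm(t)/M$. Fix $M$ large. Hardy's inequality states that $\int_0^\infty\phi^2t^{-2}dt\le4\int_0^\infty\phi'^2$ when $\phi(0)=0$. Applying it from each end gives
$$\int Q'^2\ge c\int_{Mh}^{t_1}w(t)^2t^{-2}\,dt\ge cV,$$
the last step by (3.3). □

We can now compute the bias. The derivative in $\theta$ which cost an extra order of smoothness in [7] is transferred to $W_\psi$. For a function $\phi$ and a family $\psi_\theta$, define the vector
$$\Lambda(\phi,\psi)=\int(R\phi)^{(r)}\,(W_{\dot\psi}\,du-dW_{z\psi})+\int\{R(z\phi)\}^{(r)}\,dW_\psi ,$$
where $z\phi$ is the product of $\phi$ with the coordinate function $z$. Put
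$$b=2k_rH^{-1}\{\Lambda(fG,q)-\Lambda(f,\gamma q)\}.\tag{3.6}$$
No derivative of order greater than $r$ occurs here.

**THEOREM 3.3.** *Uniformly over $\mathscr P(L)$ and small $h\ge0$, the function $S(\cdot|h)$ has Lipschitz second derivatives. It has a unique minimizer $\theta_0(h)$ on the hemisphere, where*
$$S(\theta|h)-S\{\theta_0(h)|h\}\ge c\|\theta-\theta_0(h)\|^2.\tag{3.7}$$
*Its Hessian $H_h$ at $\theta_0(h)$ tends to $H$ uniformly. Moreover $\|\theta_0(h)-\theta_0\|\le Ch^r$, and this improves to $Ch^rU$ if $k_r=0$. For each fixed $(f,G)\in\mathscr P$,*
$$\theta_0(h)=\theta_0+h^rb+o(h^r).$$

**PROOF.** The first assertion uses only (2.1). By mollification it suffices to bound third derivatives for smooth $f,G$, using only their $C^2$ norms. By (3.1), $\partial A^h_\theta=\theta\cdot\nabla_x\Phi$, where
$$\Phi=(v\cdot x)A^h_\theta(x)-[K_h*R_\theta\{(v\cdot x)fG\}](\theta\cdot x)$$
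is bounded in $C^2$. Hence $\partial^3A^h_\theta=\theta\cdot\nabla_x\partial^2\Phi+O(1)$, and likewise for $B^h_\theta$. Also
$$\partial^3S(\theta|h)=-2\int_{\mathscr A}q^h_\theta(\partial^3A^h_\theta-\gamma^h_\theta\,\partial^3B^h_\theta)+O(1).$$
The divergence theorem, valid on any bounded convex set, shows that this is $O(1)$.

Since $|S(\cdot|h)-S|\le Ch^r$, second differences with step $h^{r/3}$ now show that $\|S(\cdot|h)-S\|_{C^2}\le Ch^{r/3}$.

Consider any function $S^*$ sufficiently close to $S$ in $C^2$. By (2.2) and the Lipschitz property, $S^*$ is strongly convex in $\eta$ on a fixed ball, and exceeds $S^*(\theta_0)+c$ on the rest of the hemisphere. It therefore has a unique minimizer $\theta(\eta^*)$ on the hemisphere and grows quadratically about it. Furthermore,
$$\eta^*=-\{H+o(1)\}^{-1}\dot S^*(\theta_0)\quad\text{as }\|S^*-S\|_{C^2}\to0.\tag{3.8}$$
We apply this with $S^*=S(\cdot|h)$. It remains to evaluate $\dot S(\theta_0|h)$.

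We have $\gamma^h_\theta-\gamma_\theta=\{(A^h_\theta-A_\theta)-\gamma_\theta(B^h_\theta-B_\theta)\}/B^h_\theta$. So by (3.2),
$$S(\theta|h)-S(\theta)=-2\int_{\mathscr A}q_\theta\{(A^h_\theta-A_\theta)-\gamma_\theta(B^h_\theta-B_\theta)\}$$
up to a remainder with gradient $O(h^{2r-1})$. By (3.1) and integration by parts in $u$, the gradient at $\theta_0$ of $\int_{\mathscr A}\psi_\theta(x)(E_hR_\theta\phi)(\theta\cdot x)\,dx$ is
$$\int E_hR\phi\,(W_{\dot\psi}\,du-dW_{z\psi})+\int E_hR(z\phi)\,dW_\psi.\tag{3.9}$$
We need this for $(\phi,\psi)=(fG,q)$ and $(f,\gamma q)$. The measures have bounded total variation, so by (3.2) the expression is uniformly $O(h^r)$. For a fixed pair it equals $h^rk_r\Lambda(\phi,\psi)+o(h^r)$.

If $k_r=0$, Fubini's theorem and Lemma 3.2(ii), with $J=\tilde K$, bound the two Stieltjes terms in (3.9) by $Ch^rU$. The remaining term is $O(h^{r+1})$, since $W_{\dot\psi}$ has bounded variation. Finally, $h^{2r-1}\le h^{r+1}\le Ch^rU$. □

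The argument for (3.8) also gives *stability of the model*. Let $(f,G)\in\mathscr P(L)$. Let $(f^*,G^*)$ be sufficiently close to it in $C^r$, where $f^*$ is a density vanishing for $\|x\|\ge L$. Then $(f^*,G^*)$ lies in a fixed class $\mathscr P(L^*)$, and its criterion $S^*$ and orientation $\theta_0^*$ satisfy
$$\|\theta_0^*-\theta_0\|\asymp\|\dot S^*(\theta_0)\|\le C(\|f^*-f\|_{C^1}+\|G^*-G\|_{C^1}).\tag{3.10}$$

The last lemma of this section shows that (2.4) can occur for every region and every orientation. Let $\mathscr C$ be the set of points whose distance from $\mathscr A$ lies in $(0,1/L)$. For $u$ near $[u_-,u_+]$, the hyperplane $\theta_0\cdot x=u$ contains a point at distance $1/(2L)$ from $\mathscr A$. So its intersection with $\mathscr C$ contains a $(p-1)$-dimensional ball of radius $1/(4L)$.

**LEMMA 3.4.** *Let $\theta_0\in\Omega$ be arbitrary.*

(i) *There is a smooth $\phi$, compactly supported in $\mathscr C$, for which $R\phi$ and $R(z\phi)$ equal prescribed smooth functions on a neighbourhood of $[u_-,u_+]$.*

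(ii) *If $f\in C^\infty$ satisfies the conditions on $f$ in (2.1), there is $G\in C^\infty$ such that $(f,G)\in\mathscr P$ has orientation $\theta_0$, satisfies (2.4), and has $\dot\gamma\neq0$ almost everywhere in $\mathscr A$.*

**PROOF.** (i) Cover $[u_-,u_+]$ by finitely many open intervals $I$, each having a ball $B\subset\theta_0^\perp$ with $\overline{I\times B}\subset\mathscr C$. On each $B$ choose smooth compactly supported functions dual, under integration, to $1$ and the coordinates of $z$. Multiply these by the prescribed functions, and combine them by a partition of unity in $u$.

(ii) Start with $G_0(x)=u$ on the support of $f$. Its criterion vanishes only at $\pm\theta_0$. Here $\dot\gamma(x)$ is $z$ minus the conditional mean of $z$ given $u$, so $H=2\int_{\mathscr A}\dot\gamma\dot\gamma^Tf$ is positive definite.

Choose a smooth $\phi_1$, supported in the interior of $\mathscr A^{1/L}$, which equals one on the boundary of $\mathscr A$ and has $\int_{\mathscr A}\phi_1\dot\gamma=0$. This is possible because the components of $\dot\gamma$ are linearly independent on every ball. By (i), choose $\phi_2$ supported in $\mathscr C$ so that $R(\phi_1+\phi_2)$ and $R\{z(\phi_1+\phi_2)\}$ vanish near $[u_-,u_+]$.

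Put $G=G_0+\epsilon(\phi_1+\phi_2)/f$. By (3.1), $\gamma$ and $\dot\gamma$ are unchanged on $\bar{\mathscr A}$. Thus $\dot S(\theta_0)=-2\epsilon\int_{\mathscr A}\phi_1\dot\gamma=0$, and by (3.10) the orientation is still $\theta_0$ for small $\epsilon>0$. On the boundary, $G-\gamma=\epsilon/f>0$. □

## 4. Properties of orientation and curve estimators

Write $\xi_n=\tilde O(a_n)$ if $P(\|\xi_n\|>n^\epsilon a_n)=O(n^{-\lambda})$ for all $\epsilon,\lambda>0$, uniformly over $\mathscr P(L)$. By the Borel–Cantelli lemma, this implies $\xi_n=O(n^\epsilon a_n)$ almost surely for every $\epsilon>0$.

Put $\psi^y_\theta=(y-\gamma^h_\theta)q^h_\theta$. For $x=u\theta_0+z$, define
$$\begin{aligned}\zeta_h(x,y)={}&2\{T_K(z\psi^y)(u)-z\,T_K\psi^y(u)\}\\&-2\int K_h(u'-u)W_{\dot\psi^y}(u')\,du'-2I(x\in\mathscr A)\{y-\gamma^h(x)\}\dot\gamma^h(x).\end{aligned}\tag{4.1}$$
The second line is $O(1+|y|)$. The first line carries the effect of the boundary. Let
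$$Z_n=n^{-1}\sum_k\{\zeta_h(X_k,Y_k)-E\zeta_h\},\qquad \Sigma_h=\operatorname{var}\zeta_h(X,Y).$$

**THEOREM 4.1.** *Uniformly over $\mathscr P(L)$,*
$$\hat\theta=\theta_0(h)-H_h^{-1}Z_n+\tilde O\big(h^{r+(r-1)s/(2-s)}\big),\tag{4.2}$$
*and $\|\Sigma_h\|\le CV$. For a fixed pair satisfying (2.4), every eigenvalue of $\Sigma_h$ is of exact order $V$.*

The remainder is $o(h^r)$ almost surely for every $s$, and is $o(n^{-1/2})$ if $s>2/(2r-1)$. The proof shows that $\hat\theta-\theta_0=\tilde O(h^r)$. So the restriction to a shrinking cone in [7] is eventually inactive, and our results also apply to the estimator defined there.

To describe limits, define on $\theta_0^\perp$ the measures and affine functions
$$\pi_u(dz)=[\sigma^2+\{G(x)-g_{\theta_0}(u)\}^2]f(x)\,dz,\qquad d_\pm(z)=\int_{F_\pm}(z'-z)q(x')\,dz',$$
where $x=u\theta_0+z$ and $x'=u_\pm\theta_0+z'$. Put
$$\Sigma_F=4\Big(\int K^2\Big)\sum_\pm\int d_\pm d_\pm^T\,d\pi_{u_\pm}.$$
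When $\Sigma_h$ is invertible, let $\Gamma_n=n^{1/2}\Sigma_h^{-1/2}H\Pi$, where $\Pi$ is projection onto $\theta_0^\perp$.

**THEOREM 4.2.** *Fix $(f,G)\in\mathscr P$.*

(i) *In distribution,*
$$(nh)^{1/2}(\hat\theta-\theta_0)\to N(c_0b,\ H^{-1}\Sigma_FH^{-1}).$$
*Consequently $\hat\theta=\theta_0+h^rb+o_p(h^r)$ if and only if $\int_{F_\pm}q\,dz=0$ and $\int_{F_\pm}zq\,dz=0$ for both signs. This holds in particular if $w(0)=0$.*

(ii) *If $w(t)=O(t^\alpha)$ for some $\alpha>0$, then $\hat\theta=\theta_0+h^rb+o(h^r)$ almost surely.*

(iii) *If (2.4) holds and $s>2/(2r-1)$, then $\Gamma_n\{\hat\theta-\theta_0(h)\}\to N(0,I)$ in distribution.*

For $u=\theta_0\cdot x$, the usual univariate bias and variance constants are
$$\beta(x)=k_r\frac{\{R(fG)\}^{(r)}(u)-g_{\theta_0}(u)(Rf)^{(r)}(u)}{Rf(u)},\qquad \tau^2(x)=\frac{\pi_u(\theta_0^\perp)}{\{Rf(u)\}^2}\int K^2 .$$

**THEOREM 4.3.** *Fix $(f,G)\in\mathscr P$ and $x\in\mathscr A$. Then $(nh)^{1/2}\{\hat g_{\hat\theta}(\hat\theta\cdot x)-g_{\theta_0}(\theta_0\cdot x)\}$ is asymptotically normal, with mean $c_0\{\beta(x)+b\cdot\dot\gamma(x)\}$ and variance*
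$$\tau^2(x)+\dot\gamma(x)^TH^{-1}\Sigma_FH^{-1}\dot\gamma(x).$$

When $w(t)=O(t^\alpha)$, these theorems give the conclusions of Theorems 4.2 and 4.4 of [7] with one derivative fewer and no smoothness of the boundary.

Some restriction on the contact sets is necessary. Let $p=2$, let $\mathscr A$ be a square with smoothly rounded corners, let $\theta_0$ be normal to a side, and take $(f,G)$ from Lemma 3.4(ii). The hypotheses of [7] hold, but $\int_{F_\pm}q\ne0$, so $\Sigma_F>0$. Error about the mean then has order $h^r$, and the curve estimate has asymptotic variance greater than $\tau^2(x)$ at almost every $x$.

We turn to optimality. Distance between orientations is $\operatorname{dist}(\theta,\theta')=\min_\pm\|\theta\pm\theta'\|$. In the next theorem, $\theta_0$ and $\rho_n$ always belong to the pair under which the probability is computed.

**THEOREM 4.4.** (i) *Under (2.3), for every $L$,*
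$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathscr P(L)}P\{\operatorname{dist}(\hat\theta,\theta_0)>M\rho_n\}=0 .$$

(ii) *Let the errors be normal, and let $(f,G)\in\mathscr P$ satisfy (2.4). For each $\epsilon>0$ there are $c>0$ and pairs $(f,G_n)$ in a fixed class $\mathscr P(L)$, with $\|G_n-G\|_{C^r}\le\epsilon$, such that for all large $n$ and every estimator $\tilde\theta$,*
$$P\{\operatorname{dist}(\tilde\theta,\theta_0)\ge c\rho_n\}\ge1/4$$
*under at least one of $(f,G)$ and $(f,G_n)$. If $f,G\in C^\infty$, then $G_n\in C^\infty$.*

The rate $\rho_n$ is of order $n^{-1/2}$ if and only if $\int_0^\ell(w/t)^2dt<\infty$. When $w(t)\asymp t^\alpha$ it is as follows.

| $\alpha$ | Example | Order of $\rho_n$ |
|---|---|---|
| $\alpha>1/2$ | Ball, $p\ge3$ | $n^{-1/2}$ |
| $\alpha=1/2$ | Disc, $p=2$ | $(n^{-1}\log n)^{1/2}$ |
| $0<\alpha<1/2$ | $\sum\lvert x^{(i)}\rvert^m<1$ with $m=(p-1)/\alpha$, and $\theta_0$ an axis | $n^{-(r+\alpha)/(2r+1)}$ |
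| $\alpha=0$ | Cube, $\theta_0$ normal to a face | $n^{-r/(2r+1)}$ |

In the first two rows $V$ is slowly varying, and we can identify the best constant. Fix $(f,G)\in\mathscr P(L)$. Call a sequence of pairs $(f^*,G^*)$, depending on $n$, *local* if it converges to $(f,G)$ in $C^r$, the densities vanish for $\|x\|\ge L$, and the orientations satisfy $\theta_0^*-\theta_0=O(\rho_n)$. Here $\rho_n$ and $\Gamma_n$ are computed at $(f,G)$.

**THEOREM 4.5.** *Assume (2.3) and (2.4), and that $V$ is slowly varying at zero.*

(i) *Along every local sequence, $\Gamma_n(\hat\theta-\theta_0^*)\to N(0,I)$ in distribution.*

(ii) *Let the errors be normal, and let $l\ge0$ be bounded, continuous and nondecreasing. For every sequence of estimators $\tilde\theta$,*
$$\sup_{\text{local sequences}}\ \liminf_{n\to\infty}E\,l\{\|\Gamma_n(\tilde\theta-\theta_0^*)\|\}\ \ge\ E\,l\{\|N(0,I)\|\}.$$
*By (i), $\hat\theta$ attains equality.*

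(iii) *Suppose $p=2$, and the boundary is twice continuously differentiable with curvatures $\kappa_\pm>0$ at the contact points $x_\pm=u_\pm\theta_0+z_\pm$. Then $(n/\log n)^{1/2}\,\Pi(\hat\theta-\theta_0)$ is asymptotically normal, with mean zero and variance*
$$\frac{8}{(2r+1)H^2}\sum_\pm\frac{q(x_\pm)^2}{\kappa_\pm}\int(z-z_\pm)^2\,\pi_{u_\pm}(dz).$$

In (iii), additional smoothness reduces the constant but leaves the rate unchanged. The failure of the rate $n^{-1/2}$ also occurs at a fixed regression function, so neither undersmoothing nor any other method can restore it.

**COROLLARY 4.6.** *Let $\mathscr A$ be a disc in the plane, let the errors be normal, and let $f\in C^\infty$ satisfy the conditions on $f$ in (2.1). For every sequence of estimators $\tilde\theta$ there is $G\in C^\infty$, with $(f,G)\in\mathscr P$, under which $\operatorname{dist}(\tilde\theta,\theta_0)$ is not $O_p(n^{-1/2})$.*

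## 5. Proofs for Section 4

Throughout, $\mathbb P_n$ denotes the sample average, and
$$\delta=h^r\asymp(nh)^{-1/2},\qquad \varpi=\varpi(\theta,\theta')=\min\{1,(\|\theta-\theta'\|/h)^s\}+n^{-1}.$$
The *increment* of a quantity is the difference between its values at $\theta$ and $\theta'$. A bound $\tilde O$ involving parameters is simultaneous in those parameters.

We obtain such bounds by the continuity argument of [7] and Stone [16]. Suppose a process on a bounded Euclidean set has moments of every order bounded uniformly. Suppose also that it is Hölder continuous, with constant at most $n^C(1+\max_k|Y_k|)^2$. Markov's inequality on a sufficiently fine grid of polynomial size then shows that its supremum is $\tilde O(1)$. The averages below have this Hölder property. They retain it after division by $\varpi$, since $\varpi\ge n^{-1}$.

**PROOF OF THEOREM 4.1.** *Step 1: Kernel averages.* Let $\mu_\theta(x,y)$ be either $\phi_\theta(x,y)$ or $K_h\{\theta\cdot(x'-x)\}\phi_\theta(x,y)$, where $x'\in\bar{\mathscr A}$, and where $\phi_\theta$ and its Lipschitz constant in $\theta$ are at most $C(1+|y|)$. The kernel factor is $O(h^{-1})$ and has increment $O(h^{-1}\varpi)$. It vanishes off a slab of probability $O(h)$. Hence for $j\ge2$,
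$$E|\mu_\theta|^j\le C_jh^{1-j},\qquad E|\mu_\theta-\mu_{\theta'}|^j\le C_j\varpi^jh^{1-j}.\tag{5.1}$$
By Minkowski's inequality, the same holds for integrals of such functions over $x'$ against a fixed finite measure. Rosenthal's inequality ([8], Theorem 2.12) bounds the $L^j$ norm of $(\mathbb P_n-E)\mu$ by $C_j(n^{-1/2}\|\mu\|_{L^2}+n^{-1+1/j}\|\mu\|_{L^j})$. Therefore
$$(\mathbb P_n-E)\mu_\theta=\tilde O(\delta),\qquad (\mathbb P_n-E)(\mu_\theta-\mu_{\theta'})=\tilde O(\delta\varpi).\tag{5.2}$$

*Step 2: Linearization of $\hat S$.* For $x\in\mathscr A$,
$$\hat g_\theta(\theta\cdot x)-\gamma^h_\theta(x)=\hat N_\theta(x)/\{1+\hat D_\theta(x)\},\tag{5.3}$$
where
$$\hat N_\theta(x)=\sum_j\frac{K_h\{\theta\cdot(x-X_j)\}\{Y_j-\gamma^h_\theta(x)\}}{nB^h_\theta(x)},\qquad \hat D_\theta(x)=\sum_j\frac{K_h\{\theta\cdot(x-X_j)\}}{nB^h_\theta(x)}-1 .$$
Both are centred averages satisfying (5.2), simultaneously in $x$. Conditioning on $X_k\in\mathscr A$ gives the same bounds for their leave-one-out versions $\hat N_{\theta k},\hat D_{\theta k}$ at $X_k$, simultaneously in $k$. In particular, the denominators are positive outside an event of probability $O(n^{-\lambda})$ for every $\lambda$.

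Insert (5.3) in $\hat S$. Terms with at least two factors $\hat N,\hat D$ have increments $\tilde O(\delta^2\varpi)$. Apart from these, $\hat S(\theta)$ equals
$$n^{-1}\sum_kI(X_k\in\mathscr A)\big[\{Y_k-\gamma^h_\theta(X_k)\}^2-2\{Y_k-\gamma^h_\theta(X_k)\}\hat N_{\theta k}\big].$$
The cross term is $-2$ times an average over pairs $j\ne k$. Its summand has mean zero given observation $k$. Given $(X_j,Y_j)=(x,y)$, its mean is
$$M_\theta(x,y)=\int_{\mathscr A}K_h\{\theta\cdot(x'-x)\}\psi^y_\theta(x')\,dx'.$$
Subtracting $M_\theta(X_j,Y_j)$ leaves a summand which is centred given either observation, and whose increment has $L^i$ norm at most $C_ih^{-1}\varpi$ for every $i\ge2$.

For martingale differences, Burkholder's inequality ([8], Theorem 2.10) gives $\|\sum\xi_k\|_{L^i}^2\le C_i\sum\|\xi_k\|_{L^i}^2$. Apply it to the outer and then the inner sum, separately for $j<k$ and $j>k$. The increment of the centred average has $L^i$ norm at most $C_i(nh)^{-1}\varpi$. Consequently, with
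$$m_\theta(x,y)=I(x\in\mathscr A)\{y-\gamma^h_\theta(x)\}^2-2M_\theta(x,y),$$
we have
$$\hat S(\theta)=S(\theta|h)+\sigma^2P(X\in\mathscr A)+(\mathbb P_n-E)m_\theta+\mathcal R(\theta),\qquad \mathcal R(\theta)-\mathcal R(\theta')=\tilde O(\delta^2\varpi).\tag{5.4}$$

*Step 3: Differentiation of $m_\theta$.* Let $v=\partial\theta$, and let $\nu$ be the outward normal to $\mathscr A$. For smooth $K$, the divergence theorem gives
$$\begin{aligned}\partial M_\theta={}&\int_{\mathscr A}K_h\{\theta\cdot(x'-x)\}\big[\partial\psi^y_\theta-\{v\cdot(x'-x)\}\,\theta\cdot\nabla\psi^y_\theta\big]dx'\\&+\int_{\operatorname{bd}\mathscr A}K_h\{\theta\cdot(x'-x)\}\{v\cdot(x'-x)\}\,\psi^y_\theta\ \theta\cdot\nu ,\end{aligned}$$
the last integral being against surface measure. No derivative of $K$ appears, so uniform approximation extends the formula to our kernel. Thus $m_\theta$ is continuously differentiable in $\theta$, and $\partial m_\theta$ satisfies (5.1) and (5.2) in each chart. If at $\theta_0$ we instead integrate first over sections and then by parts in $u'$, we obtain $\dot m=\zeta_h$.

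*Step 4: Minimization.* Compare $\hat S$ at $\hat\theta$ and $\theta_0(h)$. By (3.7), (5.4) and Step 3,
$$c\|\hat\theta-\theta_0(h)\|^2\le\tilde O(\delta^2)+\tilde O(\delta)\|\hat\theta-\theta_0(h)\|.$$
Hence $\hat\theta=\theta(\hat\eta)$ with $\hat\eta=\tilde O(\delta)$.

The function $Q(\eta)=S\{\theta(\eta)|h\}+\eta\cdot Z_n$ is strongly convex on a fixed ball, and $Z_n=\tilde O(\delta)$. Since the Hessian is Lipschitz, the minimizer $\bar\eta$ of $Q$ on this ball satisfies
$$\theta(\bar\eta)=\theta_0(h)-H_h^{-1}Z_n+\tilde O(\delta^2).$$
On the segment from $\bar\eta$ to $\hat\eta$, the gradient of $(\mathbb P_n-E)m_\theta$ differs from $Z_n$ by $\tilde O\{\delta(\delta/h)^s\}$. Put $\Delta=\|\hat\eta-\bar\eta\|$. Since $\hat S(\hat\theta)\le\hat S\{\theta(\bar\eta)\}$, (5.4) yields
$$c\Delta^2\le Q(\hat\eta)-Q(\bar\eta)\le\tilde O(1)\big[\delta^2\{(\Delta/h)^s+n^{-1}\}+\delta(\delta/h)^s\Delta\big].$$
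Thus $\Delta$ is $\tilde O$ of the largest of $\delta(\delta/h)^{s/(2-s)}$, $\delta n^{-1/2}$ and $\delta(\delta/h)^s$. The first is the largest, and it also exceeds $\delta^2$. This proves (4.2).

*Step 5: Variance.* By Lemma 3.2(i), for $x$ in any fixed ball,
$$\|\zeta_h(x,y)\|\le C(1+|y|)\{1+e_h(u)\}.\tag{5.5}$$
Hence, by (3.5),
$$E\|\zeta_h\|^j\le C_jVh^{2-j},\qquad j\ge2.\tag{5.6}$$
In particular, $\|\Sigma_h\|\le CV$.

The function $\zeta_h$ is affine in $y$. For $x\notin\mathscr A$, the coefficient of $y$ is $-2z\,T_Kq^h(u)$ plus a function of $u$ alone. Each relevant section of $\mathscr C$ contains a ball of fixed radius on which $f\ge1/L$. Keep only the conditional variance given $X$, and integrate over these balls. For unit vectors $v\perp\theta_0$ this gives
$$v^T\Sigma_hv\ge c\sigma^2\int(T_Kq^h)^2 .$$
Under (2.4), Lemma 3.2(iii) bounds the right side below by $cV$. □

**PROOF OF THEOREM 4.2.** We first show that $h\Sigma_h\to\Sigma_F$. The second line of (4.1) is negligible at this scale. So is $E\zeta_h=\dot S(\theta_0|h)$. By Lemma 3.2(i), we may replace $\psi^y$ by its unsmoothed version.

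For $\phi\in L^1$ we have $h\|K_h*\phi\|_{L^2}^2\to0$. Indeed, this is clear if also $\phi\in L^2$, and the quantity never exceeds $\|K\|_{L^2}^2\|\phi\|_{L^1}^2$. Hence only the atoms of $dW$ contribute. Up to a term tending to zero in mean square,
$$h^{1/2}\zeta_h(x,y)=\sum_\pm\mp2h^{1/2}K_h(u_\pm-u)\{y-g_{\theta_0}(u_\pm)\}d_\pm(z).$$
The two terms have disjoint supports, and their second moments give $\Sigma_F$ in the limit.

By (5.6), the third absolute moments of the summands of $(nh)^{1/2}Z_n$ total $O\{(nh)^{-1/2}\}$. Lyapunov's theorem, with Theorems 3.3 and 4.1, gives the limit in (i). Each $\pi_{u_\pm}$ has positive density on an open set. So $\Sigma_F=0$ exactly when both affine functions $d_\pm$ vanish identically, which is the stated condition.

For (ii) we may take $\alpha<1/2$, so that $V=O(h^{2\alpha-1})$. Rosenthal's inequality and (5.6) give $Z_n=\tilde O\{\rho_n+(nh)^{-1}\}=\tilde O(h^{r+\alpha})$. Now apply (4.2).

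For (iii), the remainder in (4.2) is $o_p(\rho_n)$, the eigenvalues of $\Sigma_h$ have order $V$, and $H_h\to H$. By (5.6), the Lyapunov ratio is $O\{h^{-1}(nV)^{-1/2}\}\to0$. □

**PROOF OF THEOREM 4.3.** Use (5.2), (5.3), the bound $\hat\theta-\theta_0=\tilde O(\delta)$, and a Taylor expansion of $\gamma^h_\theta$. They give
$$\hat g_{\hat\theta}(\hat\theta\cdot x)=\gamma^h(x)+\dot\gamma(x)\cdot(\hat\theta-\theta_0)+\hat N_{\theta_0}(x)+\tilde O\{\delta(\delta/h)^s\}.$$
By (3.2), $\gamma^h(x)=\gamma(x)+h^r\beta(x)+o(h^r)$. A change of variable gives $nh\operatorname{var}\hat N_{\theta_0}(x)\to\tau^2(x)$.

Because $\mathscr A$ is open, $\theta_0\cdot x$ has positive depth. So $e_h$ is bounded on the slab contributing to $\hat N_{\theta_0}(x)$, and by (5.5), $nh\operatorname{cov}\{\hat N_{\theta_0}(x),Z_n\}=O(h)$. The joint Lyapunov condition follows from (5.1). Substituting (4.2) completes the proof. □

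**PROOF OF THEOREM 4.4.** Under (2.3), Theorem 3.3 bounds the bias by $Ch^rU\le Ch^{r+1/2}V^{1/2}\le C\rho_n$. Part (i) follows from Theorem 4.1 and Chebyshev's inequality.

For (ii), fix a unit vector $v\perp\theta_0$. By Lemma 3.4(i), choose $\phi$ supported in $\mathscr C$ with $R\phi=0$ and $R(z\phi)=v$ near $[u_-,u_+]$. Let $J$ be a smooth probability density on $[-1,1]$, and put $\chi=J_h*T_Jq$. This function vanishes at depths below $-2h$. By Fubini's theorem, Young's inequality and Lemma 3.2,
$$\int\chi\,dW_q=\int(T_Jq)^2\asymp V,\qquad \int\chi^2\le CV,\qquad \|\chi\|_{C^r}\le Ch^{-r-1/2}V^{1/2}.$$
For a small constant $\epsilon_1>0$, set
$$\xi=\epsilon_1(nV)^{-1/2},\qquad G_n(x)=G(x)+\xi\chi(u)\phi(x)/f(x).$$
Then $\|G_n-G\|_{C^r}\le C\epsilon_1$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cn\xi^2V=C\epsilon_1^2$. By Pinsker's inequality, we can choose $\epsilon_1$ so that their total variation distance is at most $1/2$.

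The perturbation changes neither $G$ on $\mathscr A$ nor $\gamma$. By (3.1), it changes $\dot\gamma$ by $-\xi\chi'(u)v/Rf(u)$. The new criterion $S^*$ therefore has
$$\dot S^*(\theta_0)=2\xi v\int W_q\chi'\,du=-2\xi v\int\chi\,dW_q .$$
By (3.10), the distance between the two orientations has exact order $\xi V=\epsilon_1\rho_n$. This is $o(h)$, so by Lemma 3.1(i) their rates $\rho_n$ are comparable. An estimate cannot be at less than half this distance from both orientations. The probabilities of the two failures thus sum to at least $1/2$, which proves (ii). □

**PROOF OF THEOREM 4.5.** (i) A star marks quantities computed for the local sequence. Since $\|\theta_0^*-\theta_0\|=o(h)$, Lemma 3.1(i) gives $V^*\asymp V$ and $h^rU^*=o(\rho_n)$. By the uniformity in Theorems 3.3 and 4.1,
$$\hat\theta-\theta_0^*=-(H_h^*)^{-1}Z_n^*+o_p(\rho_n).$$
Regard the Hessians and covariances as matrices on $\mathbb R^p$ which vanish on the respective orientations. Then $H_h^*\to H$.

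We compare $\zeta_h^*$ with $\zeta_h$ in two steps. First move the point at which $m^*_\theta$ is differentiated from $\theta_0^*$ to $\theta_0$. By (5.1) for $\partial m^*_\theta$, the change in $L^2$ is at most
$$Ch^{-1/2}(\rho_n/h)^s\le Ch^{\{s(2r-1)-1\}/2}V^{s/2}=o(V^{1/2}).$$
Next replace $(f^*,G^*)$ by $(f,G)$ in (4.1). By Lemma 3.2(i), the change is $o(1)(1+|y|)(1+e_h)$.

Finally, $\zeta_h$ is affine in $y$ and obeys (5.5). So computing its covariance under $(f,G)$ instead of $(f^*,G^*)$ changes it by $o(V)$. Hence $\Sigma_h^*-\Sigma_h=o(V)$, and Lyapunov's theorem applies as in Theorem 4.2(iii).

(ii) Write $\zeta_h(x,y)=\chi_0(x)+\{y-G(x)\}\chi_1(x)$. Multiply $\chi_0,\chi_1$ by a fixed smooth cutoff equal to one for $\|x\|\le L+1$. By (3.5) and (5.5), both are then bounded by $CU/h$. Put
$$\epsilon_n=U/(hV)^{1/2}\to0,\qquad \lambda=\epsilon_n^{1/(2r)}.$$
Convolve $\chi_i$ with a smooth mollifier on $\mathbb R^p$ of radius $\lambda h$ to obtain $\tilde\chi_i$. Then subtract from $\tilde\chi_0$ its mean under $f$.

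A shift of $x$ by at most $\lambda h$ changes the first line of (4.1) by at most $C\lambda^s(1+|y|)e_h(u)$. To see this, apply Lemma 3.2(i) to the difference between $K$ and a translate of $K$ by at most $\lambda$. The same shift changes the second line by $o(1)$ in $L^2$. Since $G$ is Lipschitz and $E\chi_0(X)=E\zeta_h\to0$, it follows that
$$E\|\tilde\chi_i(X)-\chi_i(X)\|^2=o(V),\qquad i=0,1.\tag{5.7}$$

For fixed $a\perp\theta_0$, put $\xi=(n\Sigma_h)^{-1/2}a$ and
$$f_a=f(1+\xi\cdot\tilde\chi_0),\qquad G_a=G+\sigma^2\xi\cdot\tilde\chi_1 .$$
For $0\le j\le r$,
$$\|\xi\cdot\tilde\chi_i\|_{C^j}\le C(nV)^{-1/2}(\lambda h)^{-j}U/h\le C\epsilon_n\lambda^{-j}h^{r-j}=o(h^{r-j}).\tag{5.8}$$
So $f_a$ is eventually a density, and $(f_a,G_a)\to(f,G)$ in $C^r$. The log likelihood ratio is
$$\sum_k\big[\log\{1+\xi\cdot\tilde\chi_0(X_k)\}+\varepsilon_k\,\xi\cdot\tilde\chi_1(X_k)-\tfrac12\sigma^2\{\xi\cdot\tilde\chi_1(X_k)\}^2\big].$$
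By (5.7), and (5.8) with $j=0$, under $(f,G)$ this equals
$$a\cdot\Delta_n-\tfrac12\|a\|^2+o_p(1),\qquad \Delta_n=n^{1/2}\Sigma_h^{-1/2}Z_n\to N(0,I).\tag{5.9}$$
In particular, the two sequences of laws are contiguous.

Let $\theta_a$ be the orientation of $(f_a,G_a)$. By (3.10) and (5.8), $\theta_a-\theta_0=o(h)$, so its rate is comparable with $\rho_n$. Under $(f_a,G_a)$ we have $\hat\theta-\theta_a=O_p(\rho_n)$ by Theorem 4.4(i), and $\hat\theta-\theta_0=O_p(\rho_n)$ by contiguity. The sequence is therefore local, and (i) gives $\Gamma_n(\hat\theta-\theta_a)\to N(0,I)$ under it.

On the other hand, $\Gamma_n(\hat\theta-\theta_0)=-\Delta_n+o_p(1)$. By Le Cam's third lemma, this tends to $N(-a,I)$ under the same sequence. Hence
$$\Gamma_n(\theta_a-\theta_0)\to-a.\tag{5.10}$$
The local asymptotic minimax theorem ([17], Theorem 3.11.5) states that (5.9) and (5.10) imply
$$\sup_{\mathcal I\text{ finite}}\liminf_{n\to\infty}\max_{a\in\mathcal I}E_a\,l\{\|\Gamma_n(\tilde\theta-\theta_a)\|\}\ge E\,l\{\|N(0,I)\|\}.$$
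Choosing a maximizing $a\in\mathcal I$ for each $n$ produces a local sequence. This proves (ii).

(iii) At small depth $t$, the endpoints of the section are $z_\pm+\{1+o(1)\}(2t/\kappa_\pm)^{1/2}$ and $z_\pm-\{1+o(1)\}(2t/\kappa_\pm)^{1/2}$. As $t$ increases, each moves outwards at speed $\{1+o(1)\}(2\kappa_\pm t)^{-1/2}$. Hence, uniformly for $\psi$ bounded in $C^1$,
$$W'_\psi(u_\pm\mp t)=\mp\{\psi(x_\pm)+o(1)\}\{2/(\kappa_\pm t)\}^{1/2}\qquad(t\to0).$$
At depths $Mh\le t\le1/M$, the first line of (4.1) is therefore
$$\pm2\{y-g_{\theta_0}(u_\pm)\}\,q(x_\pm)(z-z_\pm)\{2/(\kappa_\pm t)\}^{1/2},$$
with error $o(1)(1+|y|)t^{-1/2}$ as $h\to0$ and then $M\to\infty$. For fixed $M$, all other depths contribute $O(1)$ to $\Sigma_h$, by (5.5). Thus
$$\Sigma_h/\log(1/h)\to8\sum_\pm\kappa_\pm^{-1}q(x_\pm)^2\int(z-z_\pm)^2\,\pi_{u_\pm}(dz).$$
Since $\log(1/h)\sim(2r+1)^{-1}\log n$, the result follows from (i). □

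**PROOF OF COROLLARY 4.6.** Give $C^\infty$ the complete metrizable topology defined by the norms $\|\cdot\|_{C^j}$. Let $\mathscr G$ be the set of $G\in C^\infty$ for which $(f,G)\in\mathscr P$ and (2.4) holds. This set does not depend on $r$. It is nonempty by Lemma 3.4. It is open by stability of the model, because the contact points of a disc vary continuously with the orientation. So $\mathscr G$ is a Baire space.

For each $n$, the law of the sample depends continuously on $G$ in total variation. The orientation is also continuous in $G$. Therefore the sets
$$\mathscr G_M=\big\{G\in\mathscr G:\ P\{n^{1/2}\operatorname{dist}(\tilde\theta,\theta_0)>M\}\le1/8\ \text{ for all }n\big\},\qquad M=1,2,\ldots,$$
are closed in $\mathscr G$.

If the corollary were false, these sets would cover $\mathscr G$, and one of them would have an interior point $G$. That set would contain all smooth functions in some $C^r$ ball about $G$, for some $r\ge2$. For a disc, $n^{1/2}\rho_n\asymp(\log n)^{1/2}$ in every direction. This contradicts Theorem 4.4(ii). □
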